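# Smoothness of $L^q$-Optimal Portfolios in the Exponent and Extrapolation to Exponential Control in Markets with Continuous Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a market with continuous prices and an equivalent local martingale measure. For $0<q<1$, the $q$-optimal value, density and portfolio are infinitely differentiable in $q$, of Gevrey order 2, without further assumptions. If the minimal entropy density has a moment of order greater than one, the value and the portfolio have an asymptotic expansion as $q\downarrow1$, of Gevrey order 3. Both orders are optimal. Under this moment condition, an explicit linear combination of the first $m$ iso-elastic portfolios gives the exponential portfolio with error $O(e^{-c\sqrt m})$. We also determine the subsets of $(0,1)$ on which the $q$-optimal and the minimal martingale densities can agree.

## Introduction

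An investor with exponential utility and initial wealth $x$ looks for a portfolio $\vartheta$ that maximizes
$$E\big(-e^{-x-(\vartheta\cdot S)_T}\big).$$
The dual solution is the minimal entropy martingale measure, see Delbaen et al (2002) and Kabanov and Stricker (2002). Niethammer (2005) proposed to obtain the optimal portfolio from the iso-elastic utilities $-(1-x/2m)^{2m}$. Their dual solutions are the $q$-optimal measures with $q=q_m:=2m/(2m-1)$. She proved convergence of the optimal terminal values, assuming for instance continuous martingales and a reverse Hölder inequality. She also collected conditions under which the dual solutions agree.

These problems lie on one curve. The range $0<q<1$ describes power utility with relative risk aversion $1/(1-q)$, the point $q=1$ exponential utility, and the range $q>1$ iso-elastic hedging. Let $\rho(q)$ be the minimal Rényi divergence of a martingale measure, and $\vartheta_q$ the optimal portfolio per unit of risk tolerance. How well some of these portfolios determine the others depends on the regularity of $q\mapsto(\rho(q),\vartheta_q)$.

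Earlier general results on this curve concern continuity and first-order rates. Under a reverse Hölder inequality, see Grandits and Rheinländer (2002), Mania and Tevzadze (2003), Santacroce (2005) and, for portfolios, Kohlmann and Niethammer (2007). Nutz (2012) and Xing (2017) treat $q\uparrow1$ without that inequality, and Mocha and Westray (2013) prove continuity in the risk aversion. Second-order expansions in other parameters are due to Kramkov and Sîrbu (2006) and Larsen et al (2018). Mostovyi et al (2024) and Mostovyi and Zariphopoulou (2026) obtain analyticity and high-order expansions in stochastically dominant markets, where the dual solution does not depend on the investor.

We assume that prices are continuous and that an equivalent local martingale measure exists. The filtration is arbitrary. Portfolios are measured by the quadratic variation of their gains, under equivalent measures specified below. We prove the following.

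1. **Smoothness.** On every compact $I\subset(0,1)$, the $k$-th derivative of the curve is bounded by $C^{k+1}k!^2$, which is Gevrey order 2. The market enters $C$ only through $\rho(1/2)$. Hence constant linear combinations of $n$ portfolios reproduce every $\vartheta_q$, $q\in I$, up to $Ce^{-c\sqrt n}$ (Theorem 3.2.1).
2. **The exponential portfolio.** Suppose the minimal entropy density lies in some $L^{1+\varepsilon}$. Then the curve has a full expansion as $q\downarrow1$, of Gevrey order 3. For large $L$,
$$\vartheta_1=\sum_{j=1}^n\frac{(-1)^{n-j}\,(j-\frac1{2L})^{n-1}}{(j-1)!\,(n-j)!}\;\vartheta_{q_{jL}}+O\big((Cn/L)^n\big)$$
(Theorem 4.2.1). Under a reverse Hölder inequality the expansions converge (Theorem 4.3.1).
3. **Sharpness.** Brownian examples show that the orders 2 and 3, and the rate $e^{-c\sqrt n}$ in item 1, cannot be improved. One bounded price jump can destroy differentiability of the portfolio (Chapter 5).
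4. **Coincidence.** The set $J$ of all $q\in(0,1)$ with $q$-optimal density equal to the minimal martingale density is either $(0,1)$ or satisfies $\sum_Jq(1-q)<\infty$. Every such set occurs (Theorem 6.1.1).

The proof stops the optimal gain at a high level and solves the stopped problem for complex $q$. The stopping error is exponentially small, while the radius of holomorphy shrinks only polynomially.

Several ingredients are borrowed. The change of measure and numéraire is that of Kramkov and Sîrbu (2006). The contraction in BMO follows Tevzadze (2008) and Kramkov and Pulido (2016). Measuring smoothness by holomorphic approximation is classical, see Dyn'kin (1993). The examples of divergence use the rare-event mechanism of Griffiths (1969).

Chapter 1 collects the tools and Chapter 2 solves the stopped problem. Chapters 3 to 6 treat the four items in turn.

## Chapter 1. Toolbox

### 1.1 Definitions and Known Inequalities

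We work on $[0,T]$ under the usual conditions, with trivial $\mathcal F_0$. Stopping times may equal $\infty$. Brackets are bilinear over $\mathbb C$. Positive constants $C,c$ may change from line to line.

Let $R\sim P$. For a complex $R$-martingale $K$ and an adapted process $A$ of finite variation, both starting at zero, put
$$\|K\|_*^2=\sup_\tau\big\|E_R(|K_T-K_{\tau-}|^2\,|\,\mathcal F_\tau)\big\|_\infty,\qquad \|A\|_\circ=\sup_\tau\Big\|E_R\Big(\int_{[\tau,T]}|dA|\,\Big|\,\mathcal F_\tau\Big)\Big\|_\infty .$$
The first norm defines $BMO(R)$ and bounds the jumps of $K$. We use the following facts from Dellacherie and Meyer (1982) and Kazamaki (1994).

- *Energy inequality.* $E_R((\int_{[\tau,T]}|dA|)^n|\mathcal F_\tau)\le n!\,\|A\|_\circ^n$.
- *John–Nirenberg inequality.* $E_R\exp(c\sup_t|K_t|/\|K\|_*)\le2$ for an absolute $c$. For continuous $K$, conditional first moments give an equivalent norm.

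Since $|E_R(A_T-A_t|\mathcal F_t)|\le\|A\|_\circ$, the case $n=2$ yields
$$\big\|E_R(A_T|\mathcal F_\cdot)-E_RA_T\big\|_*\le3\|A\|_\circ .\tag{1.1}$$

### 1.2 The Market and its Optimal Measures

**Assumption 1.2.1 (standing).** $S$ is a continuous $\mathbb R^d$-valued semimartingale, and the set $\mathcal M_e$ of its equivalent local martingale measures is not empty.

A *deflator* is a strictly positive local martingale $Z$ with $Z_0=1$ such that $ZS$ is a local martingale. The Banach space $\mathcal H^r(R)$ consists of the complex predictable $\vartheta$ with finite norm $\|\langle\vartheta\cdot S,\bar\vartheta\cdot S\rangle_T^{1/2}\|_{L^r(R)}$.

For $q>0$, $q\ne1$, put $p=q/(q-1)$ and
$$\rho(q)=\inf_{Q\in\mathcal M_e}\frac1{q-1}\log E\Big[\Big(\frac{dQ}{dP}\Big)^q\Big].$$
Let $\rho(1)=\inf_{\mathcal M_e}H(Q|P)$. The function $\rho$ is nonnegative, nondecreasing, and finite on $(0,1)$. For a gain process $G$ write $\Phi_q(G)=G-\frac{1-q}2\langle G\rangle$.

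**Theorem 1.2.1 (known).** *Let $\rho(q)<\infty$. There are a portfolio $\vartheta_q$ and a deflator $Z^{(q)}$ with the following properties, where $G^{(q)}=\vartheta_q\cdot S$ and $X^{(q)}=\mathcal E((1-q)G^{(q)})$. The product $X^{(q)}Z^{(q)}$ is a martingale, and*
$$Z_q:=Z^{(q)}_T=\exp\big(\rho(q)-\Phi_q(G^{(q)})_T\big).\tag{1.2}$$

1. *For $q<1$, $X^{(q)}$ is the unique optimal wealth process with initial value 1 for the utility $x^p/p$.*
2. *For $q\ge1$, $Z_q$ is the density of the minimizing measure $Q_q\in\mathcal M_e$.*
3. *$G^{(1)}$ is a martingale under every $Q\in\mathcal M_e$ of finite entropy.*
4. *For $q>1$, $X^{(q)}$ is a martingale under every $Q\in\mathcal M_e$ with density in $L^q$.*

For $q<1$ see Kramkov and Schachermayer (1999) and Nutz (2012, (4.9)); here $EZ_q<1$ is possible. For $q=1$ see Kabanov and Stricker (2002). For $q>1$ see Delbaen and Schachermayer (1996a, 1996b) and Grandits and Krawczyk (1998).

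The exponential portfolio is $\vartheta_1$. In the $2m$-th problem with $x<2m$, the optimal wealth is $Y=2m-(2m-x)X^{(q_m)}$, and the optimal number of shares is $\frac{2m-Y}{2m-1}\vartheta_{q_m}$.

We define probabilities $R_q\sim P$ and processes $S^{(q)}$ by
$$\frac{dR_q}{dP}=X_T^{(q)}Z_q=e^{(1-q)\rho(q)}Z_q^q,\qquad S^{(q)}=S-(1-q)\langle S,G^{(q)}\rangle .$$
By Itô's formula, multiplication by $X^{(q)}$ maps the processes "constant plus integral of $S^{(q)}$" onto the processes "constant plus integral of $S$". Hence $S^{(q)}$ is a local $R_q$-martingale. Moreover, $Z^{(q)}L$ is a deflator whenever $L$ is a strictly positive local $R_q$-martingale orthogonal to $S^{(q)}$ with $L_0=1$.

For $q<1$ and any deflator $Z$, Hölder's inequality and $E(Z_TX_T^{(q)})\le1$ give
$$EZ_T^q\le e^{(q-1)\rho(q)}.\tag{1.3}$$
Finally, let $G=(\vartheta_q+\varphi)\cdot S$ and $D=\varphi\cdot S^{(q)}$. Expanding the brackets gives
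$$\Phi_{q+h}(G)-\Phi_q(G^{(q)})=D-\tfrac{1-q}2\langle D\rangle+\tfrac h2\langle G\rangle .\tag{1.4}$$

### 1.3 Expansions from Holomorphic Approximations

**Lemma 1.3.1.** *Let $s\in\{1,2\}$ and $\delta_j=\delta j^{-s}$, and let $f$ map $(0,\delta)$ into a complex Banach space. Suppose that for each $j\ge1$ there is a holomorphic $f_j$ on $|h|<\delta_j$ with $\|f_j\|\le C$ and*
$$\|f-f_j\|\le Ce^{-cj}\quad\text{on }[\delta_j/32,\delta_j).$$
*Then the $k$-th Taylor coefficients of the $f_j$ at zero converge to some $c_k$, and*
$$\|c_k\|\le C_1^{k+1}k!^s,\qquad\Big\|f(h)-\sum_{k<n}c_kh^k\Big\|\le C_1^{n+1}n!^sh^n\quad(0<h\le\delta/4).$$
*The constant $C_1$ depends only on $C,c,\delta$.*

Such an expansion is said to have Gevrey order $s+1$.

*Proof.* Let $g_1=f_1$ and $g_j=f_j-f_{j-1}$. Then $g_j$ is bounded by $2C$ on $|h|<\delta_j$, and by $C'e^{-cj}$ on $[\delta_j/8,\delta_j)$. The two-constants theorem gives $\|g_j\|\le C'e^{-c'j}$ on $|h|\le\delta_j/2$. So its Taylor coefficients satisfy $\|g_{j,k}\|\le C'e^{-c'j}(2/\delta_j)^k$. Since
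$$\sum_je^{-c'j}j^{sk}\le C''^{\,k+1}k!^s,\tag{1.5}$$
the sums $c_k=\sum_jg_{j,k}$ obey the first bound.

Let $J$ be maximal with $h\le\delta_J/4$, so that $h>\delta_J/16$. The remainder equals
$$(f-f_J)(h)+\sum_{j\le J}\sum_{k\ge n}g_{j,k}h^k-\sum_{j>J}\sum_{k<n}g_{j,k}h^k .$$
Each of the three terms is at most a constant times $\sum_je^{-c'j}(16h/\delta_j)^n$. Now apply (1.5). □

## Chapter 2. The Stopped Problem and its Reformulation

Fix $q_0\in(0,1]$ with $\rho(q_0)<\infty$. Put $a=1-q_0$, $R=R_{q_0}$ and $q=q_0+h$. Choose a stopping time $\tau$ and $\Lambda\ge1$ such that
$$B=(\vartheta_{q_0}\cdot S^{(q_0)})^\tau\quad\text{satisfies}\quad\|B\|_*^2\le\Lambda .$$
We turn the optimality relation (1.2) at $q$ into a fixed point problem driven by $B$.

### 2.1 A Fixed Point for Complex Exponents

For $K\in BMO(R)$, let $K=D+N$ be its Kunita–Watanabe decomposition. Thus $D=\varphi\cdot S^{(q_0)}$, and $N$ is orthogonal to $S^{(q_0)}$. As $S$ is continuous, $[K,\bar K]=\langle D,\bar D\rangle+[N,\bar N]$. For $\|K\|_*\le1/4$ put
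$$A(K)=\tfrac a2\langle D\rangle-\tfrac h2\langle B+D\rangle+\tfrac12\langle N^c\rangle+\sum_{t\le\cdot}\big(\Delta N_t-\log(1+\Delta N_t)\big).$$

**Lemma 2.1.1.** *Let $\delta\le1/300$. For complex $|h|<\delta/\Lambda$, the equation*
$$K_T=A(K)_T-E_RA(K)_T$$
*has a unique solution with $\|K\|_*\le12\delta$. It is holomorphic in $h$, vanishes at $h=0$, and is constant after $\tau$.*

*Proof.* Let $\|K\|_*,\|K'\|_*\le\eta:=12\delta$. On $|x|\le1/4$, the function $\psi(x)=x-\log(1+x)$ satisfies $|\psi(x)|\le|x|^2$ and $|\psi'(x)|\le\frac43|x|$. The Kunita–Watanabe inequality gives
$$\|A(K)\|_\circ\le\eta^2+2\delta,\qquad\|A(K)-A(K')\|_\circ\le(4\eta+2\delta)\|K-K'\|_* .$$
By (1.1), the right side of the equation defines a $\frac12$-contraction of the ball of radius $\eta$. This map is a uniformly convergent sum of continuous polynomials in $(K,h)$. Its iterates starting from zero are holomorphic in $h$, constant after $\tau$, and converge uniformly. □

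### 2.2 The Candidate Solution

With this solution we define the holomorphic functions
$$\hat\rho=\rho(q_0)-E_RA_T,\qquad\hat\vartheta=\vartheta_{q_0}+\varphi .$$
From now on let $h$ be real and $q>0$. Put $\hat G=\hat\vartheta\cdot S$ and $\hat X=\mathcal E((1-q)\hat G)$. The process $\hat Z=Z^{(q_0)}\mathcal E(N)$ is a deflator.

The process $Y_t=E_R(A_T-A_t|\mathcal F_t)$ is bounded by 1 and equals $Y_0+K-A$. Hence
$$\log\mathcal E(N)=Y-Y_0-D+\tfrac a2\langle D\rangle-\tfrac h2\langle B+D\rangle .\tag{2.1}$$
Combining (2.1) at $T$ with (1.2) and (1.4), we obtain
$$\hat Z_T=\exp\big(\hat\rho-\Phi_q(\hat G)_T+\tfrac h2\Upsilon\big),\qquad\Upsilon:=\langle G^{(q_0)}\rangle_T-\langle G^{(q_0)}\rangle_{\tau\wedge T}.\tag{2.2}$$
So the candidate satisfies (1.2) exactly on $\{\tau>T\}$.

Next let $\Theta=\sup_t(|D_t|+|hB_t|)+\langle D\rangle_T+|h|\langle B\rangle_T$. By Section 1.1,
$$E_Re^{20\Theta}\le C\tag{2.3}$$
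once $\delta$ is below an absolute constant, which we assume. By (2.1), $|\log\mathcal E(N)|\le2+2\Theta$. The local martingale
$$\Gamma=\mathcal E\big((1-q)D-hB\big)\,\mathcal E(N)$$
satisfies $|\log\Gamma|\le2+4\Theta$. Thus $\mathcal E(N)$ and $\Gamma$ are $R$-martingales, and
$$E_R(\Gamma_T^2+\Gamma_T^{-1})\le C,\qquad\hat X\hat Z=\Gamma X^{(q_0)}Z^{(q_0)}\ \text{ up to time }\tau .\tag{2.4}$$

## Chapter 3. Smoothness of the Solutions for $0<q<1$

Fix a compact interval $I\subset(0,1)$ and $r\ge1$. Let $I'\subset(0,1)$ be a compact interval whose interior contains $I$ and $1/2$. In this chapter, constants depend only on $I'$, $I$, $r$ and an upper bound for $\rho(1/2)$. Jensen's inequality gives $(1-q)\rho(q)\le q\rho(1/2)$ for $1/2\le q<1$. So $\rho\le C$ on $I'$.

### 3.1 Two Estimates Valid in Every Continuous Market

**Lemma 3.1.1.** *For $q,q'\in I'$, events $F$ and $\lambda>0$,*
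$$R_{q'}(F)\le CR_q(F)^c,\qquad R_{q'}\big(\langle G^{(q)}\rangle_T\ge\lambda\big)\le Ce^{-c\lambda}.$$

*Proof.* We have $E(Z_{q'}Z_q^{q-1})=e^{(q-1)\rho(q)}E(Z_{q'}X_T^{(q)})\le1$. Split $F$ according to whether $Z_q\le t$. Hölder's inequality gives
$$E(Z_{q'}^{q'};F)\le t^{(1-q)q'}+\big(t^{-q}R_q(F)\big)^{1-q'}.$$
The choice $t=R_q(F)$ proves the first bound.

It therefore suffices to prove the second bound for $q'=q$. Put $b=1-q$ and $\Phi=\Phi_q(G^{(q)})$, so that
$$\Phi=\vartheta_q\cdot S^{(q)}+\tfrac b2\langle G^{(q)}\rangle.\tag{3.1}$$
Then $E_{R_q}e^{q\Phi_T}=e^{\rho(q)}$, and $\exp(-\frac b2\Phi+\frac{b^2}8\langle G^{(q)}\rangle)$ is a positive local $R_q$-martingale. Hence
$$R_q(\langle G^{(q)}\rangle_T\ge\lambda)\le e^{\rho(q)-qx}+e^{bx/2-b^2\lambda/8}$$
for every $x$. Take $x=b\lambda/8$. □

### 3.2 The Stopping Error

For $q_0\in I$ and $j\ge1$, apply Chapter 2 with $\Lambda=j$ and $\tau=\inf\{t:\langle G^{(q_0)}\rangle_t\ge j\}$. Take $\delta$ so small that $q\in I'$. By Lemma 3.1.1 and the energy inequality, $(\hat\rho,\hat\vartheta)$ is holomorphic and bounded by $C$ in $\mathbb C\times\mathcal H^r(R_{1/2})$.

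**Lemma 3.2.1.** *For real $|h|<\delta/j$,*
$$|\rho(q)-\hat\rho|+\|\vartheta_q-\hat\vartheta\|_{\mathcal H^r(R_{1/2})}\le Ce^{-cj}.$$

*Proof.* Put $\Xi=\langle\hat G-G^{(q)}\rangle_T$. By Lemma 3.1.1 and (2.3), it has uniform exponential tails under all $R_{q'}$, $q'\in I'$. In particular the left side is bounded, and we may take $j$ large.

By (1.3), (2.2) and (2.4),
$$e^{(q-1)\rho(q)}\ge E(\hat Z_T^q;\tau>T)=e^{(q-1)\hat\rho}E_R(\Gamma_T;\tau>T)\ge e^{(q-1)\hat\rho}(1-Ce^{-cj}).$$
Thus $\rho(q)-\hat\rho\le Ce^{-cj}$.

On the other hand, $E_{R_q}(\hat Z_T/Z_q)=E(\hat Z_TX_T^{(q)})\le1$. Formula (1.4) with $h=0$ shows that $\Phi_q(\hat G)_T-\Phi_q(G^{(q)})_T$ has $R_q$-mean $-\frac{1-q}2E_{R_q}\Xi$. Jensen's inequality, (1.2) and (2.2) now give
$$\tfrac{1-q}2E_{R_q}\Xi\le\rho(q)-\hat\rho+\tfrac{|h|}2E_{R_q}\Upsilon .$$
Since $E_{R_q}\Upsilon\le Ce^{-cj}$, both $|\rho(q)-\hat\rho|$ and $E_{R_q}\Xi$ are at most $Ce^{-cj}$.

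By Markov's inequality and Lemma 3.1.1, $R_{1/2}(\Xi>e^{-cj/2})\le Ce^{-c'j}$. Together with the exponential tails, this bounds $E_{R_{1/2}}\Xi^{r/2}$ as claimed. □

We apply Lemma 1.3.1 with $s=1$, for both signs of $h$. It expands $(\rho,\vartheta)$ at every $q_0\in I$, with uniform constants. The coefficients $c_k(q_0)$ are the same on both sides, and $c_0(q_0)=(\rho(q_0),\vartheta_{q_0})$.

To identify them as derivatives, evaluate the expansions of length $k+2$ at $q_0$ and at $q_0+h$ in the points $q_0+h+th$, $0\le t\le1$. The two polynomials in $t$ differ by $O(|h|^{k+2})$, hence so do their coefficients. This gives
$$c_k(q_0+h)=c_k(q_0)+(k+1)c_{k+1}(q_0)h+O(h^2).$$
So the curve is smooth, with $k$-th derivative $k!\,c_k$.

The same regularity passes to
$$\log Z_q=\rho(q)-(\vartheta_q\cdot S^{(1/2)})_T-\tfrac12\langle G^{(q)},G^{(1/2)}\rangle_T+\tfrac{1-q}2\langle G^{(q)}\rangle_T$$
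by the Burkholder–Davis–Gundy inequality and the Leibniz rule.

Finally, let $l_1,\dots,l_n$ be the Lagrange polynomials for the Chebyshev nodes $t_1,\dots,t_n$ of $I$. By Jackson's theorem and the bound on the Lebesgue constant (Cheney 1966), a scalar function $f$ has interpolation error at most $C(1+\log n)(C/n)^k\sup|f^{(k)}|$ for $k\le n/2$. We apply this to linear functionals of $\vartheta_q$, with $k$ a small multiple of $\sqrt n$. The outcome is our first main result.

**Theorem 3.2.1.** *Under Assumption 1.2.1, let $I\subset(0,1)$ be a compact interval and $r\ge1$. Then $\rho(q)$, $\vartheta_q$ and $\log Z_q$ are infinitely differentiable on $I$, and*
$$|\rho^{(k)}(q)|+\|\partial_q^k\vartheta_q\|_{\mathcal H^r(R_{1/2})}+\|\partial_q^k\log Z_q\|_{L^r(R_{1/2})}\le C^{k+1}k!^2 .$$
*Moreover,*
$$\sup_{q\in I}\Big\|\vartheta_q-\sum_{i=1}^nl_i(q)\,\vartheta_{t_i}\Big\|_{\mathcal H^r(R_{1/2})}\le Ce^{-c\sqrt n}.\tag{3.2}$$
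*The constants depend only on $I$, $r$ and an upper bound for $\rho(1/2)$.*

Thus $O(\log^2(1/\eta))$ portfolios reproduce, to accuracy $\eta$, those of all power investors in the given range. The nodes and weights do not depend on the market.

## Chapter 4. Expansion at the Exponential Problem

**Assumption 4.0.1.** $\rho(1)<\infty$ and $EZ_1^{1+\varepsilon}<\infty$ for some $\varepsilon\in(0,1/2]$.

In Sections 4.1 and 4.2, constants depend only on $\varepsilon$ and this moment. We write $R=Q_1$, $G=G^{(1)}$ and $q=1+h$, with $0<h\le\varepsilon/8$. Then $\rho(q)\le C$.

Since $E_Re^{G_T}=e^{\rho(1)}$ and $E_Re^{-\varepsilon G_T}\le EZ_1^{1+\varepsilon}$, Doob's inequality gives
$$R(\sup_t|G_t|\ge x)\le Ce^{-\varepsilon x}.\tag{4.1}$$
In particular, all moments of $\langle G\rangle_T$ under $R$ are finite.

### 4.1 Estimates for the Iso-Elastic Problems

**Lemma 4.1.1.** *$\|\vartheta_q\|_{\mathcal H^{3/2}(R)}\le C$.*

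*Proof.* Put $\lambda=\varepsilon/2$ and $k=\lambda/h\ge4$. The processes $X=X^{(q)}$ and $L=Z^{(q)}/Z^{(1)}$ are orthogonal $R$-martingales. Since $k\ge1+\lambda$, the function $x^kl^{-\lambda}$ is jointly convex. By (1.2), $\Psi=X^kL^{-\lambda}$ has terminal value $e^{-\lambda\rho(q)}Z_1^\lambda$. So $\Psi$ is an $R$-submartingale with $E_R\Psi_T\le C$.

By Itô's formula, its compensator dominates $\frac12\lambda(\lambda-h)\int\Psi\,d\langle G^{(q)}\rangle$. Hence $E_R\int_0^T\Psi\,d\langle G^{(q)}\rangle\le C$.

Furthermore,
$$X_tZ_t^{(q)}=e^{-h\rho(q)}E(Z_q^q|\mathcal F_t)\ge e^{-h\rho(q)}(Z_t^{(q)})^q,$$
so $\Psi\ge c\,(Z^{(1)})^\lambda$. As $1/Z^{(1)}$ is an $R$-martingale and $\lambda\le1/4$, the variable $\sup_t\Psi_t^{-1}$ is bounded in $L^3(R)$. Hölder's inequality gives $E_R\langle G^{(q)}\rangle_T^{3/4}\le C$. □

We now use Chapter 2 with $q_0=1$ and $\delta\le\varepsilon/8$. For $q>1$ the lower bound on $\rho(q)$ needs a wealth process that is a true $Q_q$-martingale. We obtain one by continuing $\hat X$ with the exponential portfolio.

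**Lemma 4.1.2.** *Let $x\ge1$ be such that $|G_\tau|\ge x$ on $\{\tau\le T\}$. For $0<h<\delta/\Lambda$,*
$$|\rho(q)-\hat\rho|+\|\vartheta_q-\hat\vartheta\|_{\mathcal H^1(R)}\le Ch^{-C}e^{-cx}.$$

*Proof.* Call a quantity *negligible* if it has a bound of this form. Let
$$\sigma=\inf\{t:|G_t|+|D_t|\ge x\},\qquad F=\{\sigma\le T\}.$$
Then $\sigma\le\tau$, and $R(F)\le Ce^{-cx}$ by (4.1) and (2.3). On $F^c$, formula (2.2) gives
$$\hat Z_T^q=e^{h\hat\rho}\hat X_T\hat Z_T,\qquad\hat X_T^p=e^{-\hat\rho}\hat X_T\hat Z_T .\tag{4.2}$$
Note also that $E(\hat X_T\hat Z_T)\le1$.

*Item 1: upper bound for the value.* The martingale $\hat Z$ defines a measure in $\mathcal M_e$. By (4.2), (2.3) and Hölder's inequality,
$$e^{h\rho(q)}\le e^{h\hat\rho}+E_R\big(Z_1^h\mathcal E(N)_T^q;F\big)\le e^{h\hat\rho}+Ce^{-cx}.$$

*Item 2: lower bound for the value.* Put
$$V_t=\hat X_{t\wedge\sigma}\big(1-h(G_t-G_{t\wedge\sigma})\big).$$
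The process $\hat X^\sigma$ is bounded, and $G$ is a $Q_q$-martingale by Theorem 1.2.1. So $V$ is a $Q_q$-martingale, and $U=V/X^{(q)}$ is a continuous $R_q$-martingale with $U_0=1$.

Since $ph=q$ and $(1-y)^+\le e^{-y}$, we have $(V_T^+)^p\le e^{-qG_T+q\Theta}$. Hence
$$E\big((V_T^+)^p;F\big)\le E_R(e^{-hG_T+q\Theta};F)\le Ce^{-cx}.$$
With Jensen's inequality and (4.2) it follows that
$$1\le E_{R_q}(U_T^+)^p=e^{\rho(q)}E(V_T^+)^p\le e^{\rho(q)-\hat\rho}+Ce^{-cx}.$$
Together with item 1, this shows that $|\rho(q)-\hat\rho|$ and $E_{R_q}(U_T^+)^p-1$ are negligible.

*Item 3: the portfolio under $R_q$.* The function $g(u)=(u^+)^p-1-p(u-1)$ is nonnegative. As $p\ge2$, it dominates $(u-1)^2$ for $u\ge0$. Its mean $E_{R_q}g(U_T)$ is negligible. Therefore so are
$$E_{R_q}|U_T-1|=2E_{R_q}(U_T-1)^+\quad\text{and}\quad E_{R_q}|(U_T^+)^p-1| .$$
Let $\nu$ be the first time at which $|U-1|=1/2$. Both $R_q(\nu\le T)$ and $E_{R_q}\langle U\rangle_{\nu\wedge T}$ are at most $2E_{R_q}|U_T-1|$. Before $\sigma$ we have $d\langle U\rangle=h^2U^2\,d\langle\hat G-G^{(q)}\rangle$. With $\Xi=\langle\hat G-G^{(q)}\rangle_T$, we conclude that $E_{R_q}(1\wedge\Xi;F^c)$ is negligible.

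*Item 4: the portfolio under $R$.* By (2.4) and (4.2), $\Gamma_T\,dR=e^{\hat\rho-\rho(q)}U_T^p\,dR_q$ on $F^c$. So $E_R(\Gamma_T(1\wedge\Xi);F^c)$ is negligible by item 3. The Cauchy–Schwarz inequality, (2.4) and the bound on $R(F)$ show the same for $E_R(1\wedge\Xi)^{1/2}$. Finally, $\Xi^{1/2}$ is bounded in $L^{3/2}(R)$ by Lemma 4.1.1, (4.1) and (2.3). Hence $E_R\Xi^{1/2}$ is negligible. □

### 4.2 The Expansion and the Extrapolation Formula

Take $\tau=\inf\{t:|G_t|\ge j\}$, $\Lambda=j^2$ and $x=j$. For $h\ge\delta/(32j^2)$, the error in Lemma 4.1.2 is at most $Ce^{-cj}$. So Lemma 1.3.1 applies with $s=2$. To first order in $h$ we have $A=-\frac h2\langle B\rangle$. Letting $j\to\infty$ identifies the first coefficients.

Next put $x_j=2jL-1$, so that $q_{jL}=1+1/x_j$. The Lagrange weights for extrapolation from $1/x_1,\dots,1/x_n$ to zero are
$$\omega_j=\prod_{i\ne j}\frac{x_j}{x_j-x_i}=\frac{(-1)^{n-j}(j-\frac1{2L})^{n-1}}{(j-1)!\,(n-j)!}.$$
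They are exact for polynomials of degree less than $n$, and $\sum_j|\omega_j|x_j^{-n}\le L^{-n}/(n-1)!$. Applying them to the expansion leaves an error of at most $C^{n+1}n\,n!\,L^{-n}$. We have proved the second main result.

**Theorem 4.2.1.** *Under Assumptions 1.2.1 and 4.0.1 there are $h_0>0$, numbers $\rho_k$ and portfolios $\eta_k$ such that, for all $n\ge1$ and $0<h\le h_0$,*
$$\Big|\rho(1+h)-\sum_{k<n}\rho_kh^k\Big|+\Big\|\vartheta_{1+h}-\sum_{k<n}\eta_kh^k\Big\|_{\mathcal H^1(Q_1)}\le C^{n+1}n!^2h^n .$$
*Here $\rho_0=\rho(1)$, $\eta_0=\vartheta_1$ and $\rho_1=\frac12E_{Q_1}\langle G^{(1)}\rangle_T$. The portfolio $\eta_1$ is the Kunita–Watanabe integrand of $-\frac12\langle G^{(1)}\rangle_T$ under $Q_1$.*

*For integers $n,L\ge1$ with $2L-1\ge1/h_0$,*
$$\Big\|\vartheta_1-\sum_{j=1}^n\omega_j\,\vartheta_{q_{jL}}\Big\|_{\mathcal H^1(Q_1)}\le(Cn/L)^n .\tag{4.3}$$
*In particular, with $L=\lceil2Cn\rceil$, the first $m$ iso-elastic problems give the exponential portfolio up to $O(e^{-c\sqrt m})$.*

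### 4.3 The Reverse Hölder Case

**Theorem 4.3.1.** *Suppose that the density process $Z$ of some $Q\in\mathcal M_e$ satisfies*
$$E_Q\big(\log(Z_T/Z_\nu)\,|\,\mathcal F_\nu\big)\le C\quad\text{for all stopping times }\nu\le T.$$
*This holds if $Z$ satisfies a reverse Hölder inequality with an exponent greater than 1. Then, on a two-sided neighbourhood of every $q_0\in(0,1]$, the value $\rho(q)$ and the element $\vartheta_q\cdot S^{(q_0)}$ of $BMO(R_{q_0})$ are analytic in $q$.*

*Proof.* We first show that $\tau=\infty$ is allowed in Chapter 2.

Let $q_0=1$. By pasting at $\nu$, the measure $Q_1$ satisfies the same entropy bound. The increment $G^{(1)}_\nu-G^{(1)}_T$ is $\log(Z_T^{(1)}/Z_\nu^{(1)})$ minus its conditional $Q_1$-mean. The negative part of this logarithm has conditional mean at most $1/e$. So $G^{(1)}\in BMO(Q_1)$, and Assumption 4.0.1 follows from the John–Nirenberg inequality.

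Let $q_0<1$, and put $\Phi=\Phi_{q_0}(G^{(q_0)})$. The conditional Hölder and Jensen inequalities give
$$E\big(e^{-q_0(\Phi_T-\Phi_\nu)}|\mathcal F_\nu\big)\ge E\big((Z_T/Z_\nu)^{q_0}|\mathcal F_\nu\big)^{1/(1-q_0)}\ge e^{-C}.$$
By Bayes' rule, $E_{R_{q_0}}(e^{q_0(\Phi_T-\Phi_\nu)}|\mathcal F_\nu)\le e^C$. Jensen's inequality and (3.1) yield the BMO bound.

It remains to identify the candidate. For $q>1$, let $x\to\infty$ in Lemma 4.1.2. For $q<1$, formulas (2.2) and (2.4) give $\hat Z_T=e^{\hat\rho}\hat X_T^{p-1}$ and $E(\hat X_T\hat Z_T)=1$. So $\hat X$ is optimal by concavity, and $(\hat\rho,\hat\vartheta)=(\rho(q),\vartheta_q)$. □

## Chapter 5. Examples and Sharpness

### 5.1 A Brownian Market in Three Stages

Let $W,W'$ be independent Brownian motions on $[0,3]$, with their augmented filtration.

1. An integer $M\ge0$ with law $(w_M)$ is read off from $W_1$.
2. Given $M$, an index $i\in\{1,2\}$ with law $(\pi_{M,i})$ is read off from $W'_2-W'_1$.
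3. Given $M$ and $i$, a variable $\zeta=\zeta_{M,i}(W_3-W_2)>0$ with mean one is drawn.

Write $E(\zeta|\mathcal F_t)=\mathcal E(-\theta\cdot W)_t$ and let $S=W+\int\theta\,dt$. Then $\zeta$ is the minimal martingale density. Put $\rho_{M,i}(q)=\frac1{q-1}\log E\zeta_{M,i}^q$, with the entropy at $q=1$, and $\ell_M=\sum_i\pi_{M,i}e^{-\rho_{M,i}}$. We claim that
$$Z_q=\zeta\,\frac{e^{-\rho_{M,i}(q)}}{\ell_M(q)},\qquad e^{(q-1)\rho(q)}=\sum_Mw_M\,\ell_M(q)^{1-q}.\tag{5.1}$$

Let $Z$ denote the proposed density, which defines a measure in $\mathcal M_e$. Under any $Q\in\mathcal M_e$, the process $S$ is a Brownian motion, so $M$ keeps its law. On $[2,3]$, the process $E(\zeta^q|\mathcal F_t)/E(\zeta|\mathcal F_t)$ is a positive integral of $S$. Hence
$$E_QZ^{q-1}\le\sum_Mw_M\ell_M^{1-q}=EZ^q.$$
This proves (5.1) for $q<1$ by strict concavity. If each $\zeta_{M,i}$ takes finitely many values, equality holds. Then (5.1) also follows for $q>1$, and with logarithms for $q=1$, provided the sums converge.

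We shall use the two-valued variable $\xi_M=e^{\pm M}\cosh M$, with probabilities $e^{\mp M}/(2\cosh M)$.

### 5.2 The Gevrey Orders

**Theorem 5.2.1.** *Let either $q_0\in(0,1)$ and $s=1$, or $q_0=1$ and $s=2$. There is a Brownian market in which the coefficients $\rho_k$ of the expansion of $\rho$ at $q_0$ satisfy*
$$\limsup_{k\to\infty}\big(|\rho_k|/k!^s\big)^{1/k}>0.$$
*In the second case $Z_1\in L^2$.*

*Proof.* Take $\zeta_{M,1}=1$. For $s=1$, let $\zeta_{M,2}$ be lognormal with $\rho_{M,2}(q)=qM$. For $s=2$, let $\zeta_{M,2}=\xi_M$, so that
$$\rho_{M,2}(1+h)=\log\cosh M+h^{-1}\log\cosh(hM).$$
Choose $\pi_{M,1}=\pi_{M,2}e^{-\rho_{M,2}(q_0)}$; this is at least $e^{-M}/2$. For $M\ge M_0$ let $w_M=\epsilon_Me^{-8M}$ with $\epsilon_M\in\{1,2\}$. The remaining mass goes to $M=0$, where $\zeta=1$. For $s=2$ we have $Z_1\le2e^{3M}$, hence $Z_1\in L^2$.

In the variable $z=M^s(q-q_0)$,
$$v_M(z):=\ell_M(q)^{1-q}=\big(\pi_{M,1}(1+e^{-\phi_M(z)})\big)^{1-q},$$
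where $\phi_M(z)\to z/s$ locally uniformly in $\mathbb C$. For large $M_0$, the functions $v_M=\sum_kb_{M,k}z^k$ are holomorphic and uniformly bounded on $|z|\le1$.

We show that for some $A$ and every large $M$ there is a $k=k(M)$ with
$$M\le k\le2AM,\qquad|b_{M,k}|\ge e^{-AM}.\tag{5.2}$$
Suppose there is no such $k$. Then the Taylor polynomial $T_M$ of degree $M-1$ satisfies $|v_M-T_M|\le Ce^{-AM}$ on $|z|\le1/2$.

Fix a finite chain of discs that starts and ends with the unit disc. Let it wind once around $i\pi s$ and around no other zero of $1+e^{-z/s}$, and keep away from all these zeros. For large $M$, the function $v_M$ continues along the chain with a uniform bound, and $|T_M|\le e^{CM}$ there. Repeated use of the three-circles theorem shows that the final branch differs from $T_M$ by at most $Ce^{(C-cA)M}$ on $|z|\le1/2$. Here $C,c$ do not depend on $A$.

But the final branch is $e^{2\pi i(1-q)}v_M$. At $z=1/2$ it differs from $v_M$ by at least $e^{-2M}$. For large $A$ this is a contradiction, which proves (5.2).

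Apply Lemma 1.3.1 to the partial sums in (5.1). It shows that $e^{(q-1)\rho(q)}$ has coefficients $c_k=\sum_Mw_MM^{sk}b_{M,k}$ for $k\ge1$. By (5.2), changing $\epsilon_M$ changes $c_k$ by at least $c^kk!^s$, where $k=k(M)$. Choose the $\epsilon_M$ by independent fair coins. For each large $M$, we then have $|c_k|\ge\frac12c^kk!^s$ with probability at least $1/2$. By Fatou's lemma, some choice has this property for infinitely many $k$.

For each $t>0$, the formal series with $\sum|a_k|t^k/k!^s<\infty$ form a Banach algebra. If the series of $\rho$ belonged to all of them, so would that of $e^{(q-1)\rho}$. We have just excluded this. □

### 5.3 The Number of Portfolios

**Theorem 5.3.1.** *There is a Brownian market with the following property. For each nondegenerate compact interval $I\subset(0,1)$ there is a $C$ such that, for large $n$, no $n$-dimensional subspace of $\mathcal H^2(R_{1/2})$ is within $e^{-C\sqrt n}$ of all $\vartheta_q$, $q\in I$.*

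*Proof.* Let $w_M=e^{-M}$ for $M\ge1$, and $\zeta_{M,1}=\zeta_{M,2}=\xi_M$. Let the larger value of $\xi_M$ occur when $W_3-W_2$ exceeds a threshold, which is $O(\sqrt M)$. By (5.1), $Z_q=\zeta$ for $q<1$. So $X_t^{(q)}$ is a multiple of $E(\zeta^q|\mathcal F_t)/E(\zeta|\mathcal F_t)$.

Fix $M\ge1$ and $2<t<3$. Write the conditional odds of the larger value as $e^{-2My_t}$, and put $H(u)=(1+e^{-2Mu})^{-1}$. Itô's formula gives
$$(1-q)\vartheta_q(t)=\kappa_t\big(H(q-y_t)-H(1-y_t)\big),$$
where $\kappa_t\ge c$ is the volatility of the log-odds. For $t\in[9/4,5/2]$, the values $y_t\in[0,1]$ correspond to $|W_t-W_2|\le C\sqrt M$. So the density of $y_t$ on $[0,1]$ is at least $e^{-CM}$. Also $dR_{1/2}/dP\ge c$.

Take $n+2$ equally spaced points $t_j\in I$, with spacing $d=|I|/(n+1)$. Let $b$ be a unit vector with $\sum b_j=0$, and put $F(y)=\sum b_jH(t_j-y)$. Then
$$\Big\|\sum b_j(1-t_j)\vartheta_{t_j}\Big\|_{\mathcal H^2(R_{1/2})}\ge e^{-CM}\|F\|_{L^2(0,1)}.\tag{5.3}$$

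For large $n$, the function $\chi(y)=\sum\bar b_j(1-|y-t_j|/d)^+$ is supported in $(0,1)$, and $\|\chi'\|_2\le2d^{-1/2}$. The Fourier transform of $H'$ at $k$ is $u/\sinh u\ge e^{-|u|}$, where $u=\pi k/2M$. That of $(1-|y|/d)^+$ is nonnegative, and at least $4d/\pi^2$ for $|k|\le\pi/d$. Plancherel's theorem yields
$$\int F\chi'=-\int F'\chi\ge\frac4{\pi^2}e^{-\pi^2/(2Md)}.$$
With $M=\lceil\sqrt n\rceil$, the right side of (5.3) is therefore at least $e^{-C\sqrt n}$.

Now suppose that elements $\psi_j$ of an $n$-dimensional space are within $\eta$ of the $\vartheta_{t_j}$. We can choose $b$ such that also $\sum b_j(1-t_j)\psi_j=0$. Then the left side of (5.3) is at most $\eta\sqrt{n+2}$. □

### 5.4 A Market with One Jump

**Example 5.4.1.** Let $S=1$ before $T$, and let $S_T$ have a density proportional to $x^3$ on $(0,3/2)$. Use the natural filtration. The fraction of wealth held in the stock must satisfy $\pi\le1$. For risk aversion $\gamma=1/(1-q)$, the derivative of expected utility in $\pi$ is
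$$g(\pi,\gamma)=E\big[(S_T-1)(1+\pi(S_T-1))^{-\gamma}\big],\qquad g(1,\gamma)=\frac{2-\gamma}{2(5-\gamma)}\,ES_T^{-\gamma}\quad(\gamma<4).$$
Near $(1,2)$, the function $g$ is $C^1$ on $\pi\le1$, with both partial derivatives negative. So the optimal fraction equals 1 for $\gamma\le2$ and has a negative right derivative at $\gamma=2$. The portfolio is not differentiable at $q=1/2$. ■

## Chapter 6. Coincidence of the Dual Solutions

### 6.1 A Theorem of Müntz Type

Let $Z^{mmm}$ be the minimal deflator; its reciprocal is a wealth process. A deterministic mean-variance trade-off makes the dual solutions agree, see Niethammer (2005, Chapter 4). Markets with one dual solution for all investors are studied by Kramkov and Sîrbu (2006) and Schachermayer et al (2009). We determine how many coincidences force this situation, by adapting the complex-analytic proof of Müntz's theorem.

**Theorem 6.1.1.**

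1. *Suppose that $\rho(q)<\infty$ and $Z_q=Z$ for all $q\in J$. Here either $J\subset(0,1)$ with $\sum_Jq(1-q)=\infty$, or $J$ is an infinite subset of $\{q_m\}$. Then $Z=Z_T^{mmm}$ and $E(dQ/dP\,|\,Z)=Z$ for all $Q\in\mathcal M_e$. So the minimal martingale measure exists and minimizes every convex divergence over $\mathcal M_e$.*
2. *Every $J\subset(0,1)$ with $\sum_Jq(1-q)<\infty$ equals $\{q\in(0,1):Z_q=Z_T^{mmm}\}$ in some Brownian market.*

*Proof (item 1).* Fix $q_*\in J$ and put $R=R_{q_*}$. Let $L$ be a bounded $R$-martingale orthogonal to $S^{(q_*)}$, with $L_0=0$. For small $|t|$, the process $Z^{(q_*)}(1+tL)$ is a deflator, and a martingale if $q_*>1$. By optimality, $f(q)=E(Z^qL_T)$ vanishes on $J$.

The function $f$ is bounded and holomorphic for $0<\operatorname{Re}q<\max(1,\sup J)$. In the first case its zeros violate the Blaschke condition. In the second case they accumulate at the interior point 1. So $f\equiv0$, that is, $E(L_T|Z)=0$. Since $dR/dP$ is a function of $Z$, we get $E_R(g(Z)L_T)=0$ for every bounded $g\ge0$.

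The orthogonal part of $E_R(g(Z)|\mathcal F_\cdot)$ has bounded jumps. Taking its localizations for $L$ shows that it vanishes. Thus $X^{(q_*)}E_R(g(Z)|\mathcal F_\cdot)$ is a nonnegative wealth process, and every deflator $Z'$ satisfies
$$E\big(Z'_TX_T^{(q_*)}g(Z)\big)\le E\big(ZX_T^{(q_*)}g(Z)\big).$$
As $X_T^{(q_*)}$ is a positive function of $Z$, this means $E(Z'_T|Z)\le Z$. If $EZ'_T=1$, equality follows.

For $Z'=Z^{mmm}$ we obtain $E(Z_T^{mmm}/Z)\le1$. Also $E(Z/Z_T^{mmm})\le1$. Since $x+1/x>2$ for positive $x\ne1$, the two densities agree. □

*Proof (item 2).* On $0\le\operatorname{Re}q\le1$ define
$$F(q)=\frac{q^2(1-q)^2}{(q+1)^6}\prod_{t\in J,\ t\le1/2}\frac{q-t}{q+t}\prod_{t\in J,\ t>1/2}\frac{t-q}{2-q-t}.$$
The products have modulus at most 1 and derivative $O(|q|^{-2}+|1-q|^{-2})$. So $F$ and $F'$ are $O((1+|q|)^{-2})$ on the strip. Fourier inversion gives a real $g\ne0$ with $(1+e^x)g\in L^1$ and $F(q)=\int e^{qx}g(x)\,dx$.

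We have $F(0)=F(1)=0$. After a common normalization and translation, $g^+$ and $g^-$ are therefore the densities of $\log\zeta_1$ and $\log\zeta_2$, with $E\zeta_1=E\zeta_2=1$. For $q\in(0,1)$, the moments $E\zeta_1^q$ and $E\zeta_2^q$ agree exactly when $q\in J$. Now apply (5.1) with a single value of $M$ and a fair coin. □

## Summary and Conclusion

For continuous prices with an equivalent local martingale measure, the optimal values and portfolios have the following regularity in $q$.

| Range | Additional assumption | Regularity |
|---|---|---|
| $0<q<1$ | none | smooth, of optimal Gevrey order 2 |
| $q\downarrow1$ | $Z_1\in L^{1+\varepsilon}$ | asymptotic expansion, of optimal Gevrey order 3 |
| near each $q_0\in(0,1]$ | reverse Hölder inequality | analytic |

Formula (4.3) carries out the passage from iso-elastic to exponential portfolios. Its weights are the same in every market, and its error decays faster than any power of $m$. It takes the iso-elastic portfolios as input, so it is not a closed form in the coefficients of the model. Under the moment condition alone we do not claim smoothness on an interval to the right of $q=1$, and we do not claim that the rate in (4.3) is optimal.
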